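# Minimax Estimation of Clustered Intensity Coefficients for Non-Poisson Point Processes on Planar Domains and Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patch of unusually many or few events may reflect a change in the intensity or only dependence among the events. We determine what this ambiguity costs when piecewise constant log-linear coefficients are estimated from one point pattern. The domain is a region or linear network divided into $N$ cells of comparable size, with any connected planar adjacency graph. The coefficients are bounded and change across at most $s$ edges. The covariates are bounded and not collinear within cells. Dependence is restricted only by a $k$th moment bound on linear statistics, $k>2$, which for even $k$ follows from the usual cumulant conditions. We show that the minimax integrated squared error is given by an explicit packing functional of the graph, whenever this functional is at least $6N^{2/(k+2)}$. The upper and lower bounds differ by constants that do not depend on the geometry. An average of composite likelihood fits along chains attains the bound. On a square with $s=\sqrt N$ and four bounded cumulants, the optimal mean integrated squared error has order $N^{-2/5}$. This remains true for processes whose first four factorial moment measures are exactly Poisson.

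**Keywords:** Composite likelihood, Graph regularization, Linear network, Minimax risk, Varying coefficient models.

## 1. Introduction

Records of crimes, road accidents and plant locations are often collected on domains with holes, narrow passages or network structure. Covariate effects on such domains can change abruptly between neighborhoods. Yin and Sang (2021) proposed a log-linear intensity with piecewise constant coefficients for these data, and fitted it by composite likelihood with a graph fused lasso penalty. The graph carries the geometry of the domain. The composite likelihood removes the need for a Poisson assumption: their dependence conditions are polynomial mixing and bounded cumulants up to order four.

Combining a flexible intensity with unspecified dependence raises an old difficulty. Random clustering can produce the same pattern as deterministic inhomogeneity (Bartlett, 1964). With a fixed number of coefficients, weak dependence leaves the parametric rate intact (Guan and Loh, 2007; Waagepetersen, 2007). With many unknown regions, the estimator searches the whole domain, so rare local fluctuations matter. The error bound of Yin and Sang is derived by applying a sub-Gaussian maximal inequality to the normal limit of the score, and a central limit theorem does not control such fluctuations. This leaves open how accurately the coefficients can be estimated, and how the answer depends on the domain.

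Sharp results exist for independent data. Total variation denoising on lattices was analyzed by Hütter and Rigollet (2016), Sadhanala et al. (2016) and Zhang (2026). Bassett and Sharpnack (2019) treated density estimation on a fixed network, and Bertin and Klutchnikoff (2026) treated pointwise estimation of smooth densities on irregular regions. The closest result is that of Fan and Guan (2018), for signals that change across $s$ edges of a graph with edge set $\mathcal E$. Under independent Gaussian noise, and for $s$ above a constant, their minimax risk has order $s\{1+\log(\#\mathcal E/s)\}$ on every connected graph of bounded average degree. In that setting the geometry does not affect the rate.

Less is known under moment conditions. Lin et al. (2024) gave upper bounds for a kernel estimator of a smooth covariate effect, with an exponent that improves with the number of bounded cumulants. Peng et al. (2026) obtained minimax rates for constrained means under heavy tails, using repeated observations. We know of no minimax theory for a piecewise constant intensity observed through one dependent pattern.

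We give such a theory for every connected planar graph of cells of comparable size. We assume bounded coefficients, bounded covariates that are not collinear within cells, and $k>2$ moments. The main theorem is an oracle inequality that is unimprovable up to constants on each such graph. It identifies the minimax risk once the bound reaches $6N^{2/(k+2)}$, which is the order of the cost of a few change points on a line. Geometry now changes the exponent. In this range the mean integrated squared error has order $(s/N)^{k/(k+1)}$ on a square and $(s/N)^{k/(k+2)}$ on a tree of bounded degree. All results are worst-case statements, and the number of clusters is unrestricted.

The method builds on several earlier ideas. Fusion along chains and spanning trees appears in Padilla et al. (2018) and Li and Sang (2019). Converting a guarantee for edge lengths into one for edge loads follows Räcke (2008). Our choice of centers resembles the facility location rule of Mettu and Plaxton (2003). Processes that imitate Poisson moments go back to Baddeley and Silverman (1984), who matched two. The main new step is a multiscale argument that bounds the cost of a suitable chain, with no logarithmic loss, by the same packing functional that governs the lower bound.

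Section 2 fixes the setting. Section 3 gives the estimator, its computation and the main theorems. Section 4 treats planar windows and linear networks, and Section 5 concludes. Proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Observation Domain

Let $D$ be a bounded planar region or a linear network, and let $|\cdot|$ denote area or length accordingly. We partition $D$ into $N\ge2$ Borel cells $D_v$, $v\in V$. A simple graph $G=(V,\mathcal E)$ records which cells are neighbors. For example, neighbors may be quadrats that share a side inside $D$, or connected pieces of a network that meet at an interior point of a segment. Both choices give planar graphs.

For $S\subset V$, put $D_S=\bigcup_{v\in S}D_v$, and let $\partial S$ be the **number** of edges between $S$ and $V\setminus S$. Let $J(m,b)$ be the largest number of disjoint sets $S\subset V$ with $\#S\ge m$ and $\partial S\le b$. For a fixed real $k>2$, define

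$$
\Psi(\lambda)=\sum_{m=1,2,4,\dots}m^{1-k/2}J(m,m/\lambda),\qquad
\Phi(s)=\inf_{\lambda>0}\{\lambda s+\Psi(\lambda)\}. \tag{1}
$$

Thus $\Psi$ counts regions that are large relative to their boundary, with a discount for size. It is nonincreasing. Since $\partial V=0$ and $J(m,b)\le N/m$, we have $1\le\Psi\le2N$.

### 2.2. Spatial Point Processes

Let $\mathbf X$ be a point process on $D$ with intensity $\rho$. For bounded measurable $g$, put

$$
\xi(g)=\sum_{u\in\mathbf X}g(u)-\int_Dg\rho,\qquad \|g\|_*^2=\sum_{v\in V}\sup_{D_v}g^2 .
$$

Our only condition on dependence is

$$
E|\xi(g)|^k\le\kappa^k\|g\|_*^k\quad\text{for all }g. \tag{2}
$$

The usual cumulant conditions imply (2). Suppose that $k$ is even, that $\rho$ and the cell measures are bounded, and that the factorial cumulant densities satisfy

$$
\sup_{u_1}\int|G_i(u_1,\dots,u_i)|\,du_2\cdots du_i\le C,\qquad 2\le i\le k. \tag{3}
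$$

For $2\le j\le k$, the $j$th cumulant of $\xi(g)$ is a finite sum of terms $\int g(u_1)^{j_1}\cdots g(u_i)^{j_i}G_i$, where $j_1+\dots+j_i=j$ and $G_1=\rho$. By the arithmetic–geometric mean inequality and symmetry, each term is $O(\int|g|^j)=O(\|g\|_*^j)$. Expanding the $k$th moment in cumulants gives (2).

Yin and Sang assume (3) with $k=4$. Poisson processes of bounded intensity satisfy (2) for every $k$.

### 2.3. Composite Likelihood

Let $z:D\to\mathbb R^p$ be known covariates and $\theta:D\to\mathbb R^p$ a coefficient function. The log-linear intensity and the Poisson composite log-likelihood are

$$
\rho(u;\theta)=\exp\{z(u)^T\theta(u)\},\qquad
\ell(\theta)=\sum_{u\in\mathbf X}z(u)^T\theta(u)-\int_D\rho(u;\theta)\,du .
$$

We treat the integral as exactly computable.

## 3. Methodology

### 3.1. Spatially Varying Coefficient Models

The true coefficient function $\beta$ takes values in $\Theta=[-K,K]^p$. Call an edge $vw$ *cut* if $\beta$ is not constant on $D_v\cup D_w$, and let $\operatorname{cut}(\beta)$ be the number of cut edges. Different coordinates may have different clusters, and cluster boundaries may pass through cells.

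A *chain* is an ordered partition $U_1,\dots,U_n$ of $V$ into nonempty groups, together with penalties $\tau_1,\dots,\tau_{n-1}>0$ on the links between consecutive groups. Its *fit* minimizes

$$
-\ell(\theta)+\operatorname{pen}(\theta),\qquad
\operatorname{pen}(\theta)=\sum_{i<n}\tau_i\mathbf 1\{\theta_i\ne\theta_{i+1}\}, \tag{4}
$$

over functions that take one value $\theta_i\in\Theta$ on each $D_{U_i}$. Our estimator averages the fits of several chains, chosen without looking at $\mathbf X$.

### 3.2. Computation

**A chain from edge lengths.** Given lengths $x_e>0$, let $d$ be the shortest-path metric and put $B(v,r)=\{w\in V:d(v,w)\le r\}$. For $j\ge0$ define

$$
\gamma=1-2/k,\quad m_j=32^j,\quad r_j=m_j^{-k/2},\quad H_j=\{v:\#B(v,r_j)\ge m_j\}.
$$

Then $V=H_0\supset H_1\supset\cdots$, and $H_j$ is empty once $m_j>N$.

1. Choose a maximal set $Z_j\subset H_j$ with pairwise distances greater than $8r_j$. The centers are $Z=\bigcup_jZ_j$.
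2. List them as $c_1,\dots,c_n$ in depth-first order along a minimum spanning tree of $(Z,d^\gamma)$.
3. Assign each vertex to a nearest center, which defines $U_1,\dots,U_n$. Set $\tau_i=d(c_i,c_{i+1})^{-2/k}$.

**Loads.** Send one unit along a shortest path from each vertex to its center. Send $\tau_i$ units along a shortest path from $c_i$ to $c_{i+1}$. Let $y_e$ be the total amount using edge $e$, and put $y_0=1+\sum_i\tau_i^{1-k/2}$.

We will see that $y_e$ controls the error caused by a change of $\beta$ across $e$, while $y_0$ controls the error caused by noise. Lemma 4 gives a constant $\Gamma=\Gamma(k)$ such that, on a connected planar graph,

$$
y_0+\sum_ex_ey_e\le\Gamma\Big\{\lambda\sum_ex_e+\Psi(\lambda)\Big\}\qquad\text{for all }x\text{ and all }\lambda\ge1/11. \tag{5}
$$

**Balancing the loads.** Fix $\lambda\ge1/11$ and a trial value $A$. We use multiplicative weights (Arora et al., 2012). Give each index in $\mathcal E\cup\{0\}$ weight one, and repeat the following $T=\lceil\#\mathcal E\log(\#\mathcal E+1)\rceil$ times.

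1. Normalize the weights to a probability vector $\pi$.
2. Build the chain for the lengths $x_e=(A/\lambda)(\pi_e+1/\#\mathcal E)$. Put $f_0=y_0/A$ and $f_e=y_e/\lambda$.
3. Multiply the weight of each index $i$ by $1+f_i/(3\Gamma\#\mathcal E)$.

Try $A=1,2,4,\dots$, and stop at the first value for which every $f_i$, averaged over the $T$ rounds, is at most $9\Gamma$. The estimator $\hat\beta_\lambda$ is the average of the fits of these $T$ chains. For $\lambda<1/11$ the risk bound below is trivial, and we set $\hat\beta_\lambda=0$.

We show below that the search stops with $A\le2\Psi(\lambda)$. It therefore builds $O(N\log^2N)$ chains, each in polynomially many operations, and never evaluates $J$. Each fit is found by dynamic programming (Jackson et al., 2005) from $O(N^2)$ concave maximizations in $p$ variables.

### 3.3. Theoretical analysis

Fix $p\ge1$, $K\ge1$, $k>2$ and $\kappa$.

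**Assumption 1.** $G$ is connected and planar, and $1\le|D_v|\le K$ for all $v$.

**Assumption 2.** $z_1\equiv1$, $\|z(u)\|_2\le K$, and $\int_{D_v}zz^T\succeq K^{-1}I$ for all $v$. The function $\beta$ is measurable with values in $\Theta$.

**Assumption 3.** $\mathbf X$ has intensity $\rho(\cdot;\beta)$ and satisfies (2).

Under these assumptions the expected number of events has order $N$. The matrix condition is automatic for an intercept-only model. For $p\ge2$ it requires the covariates to vary within each cell. For the lower bounds we take $\kappa\ge\kappa_0(k,K)$, a constant large enough to admit the processes constructed in the Appendix.

Write $\|\theta\|^2=\int_D\|\theta(u)\|_2^2\,du$. The minimax risk is

$$
R(s)=\inf_{\tilde\beta}\ \sup\ E\|\tilde\beta-\beta\|^2 ,
$$

where the supremum runs over all $\beta$ with $\operatorname{cut}(\beta)\le s$ and all laws of $\mathbf X$ satisfying the assumptions. The minimax mean integrated squared error (MISE) is $R(s)/(p|D|)\asymp R(s)/N$. Unless stated otherwise, the positive constants $c,C$ depend only on $(k,p,K,\kappa)$.

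**Theorem 1.** *Let Assumptions 1–3 hold, with $\kappa\ge\kappa_0$ for the lower bounds.*

*(a) For every $\lambda>0$,*
$$E\|\hat\beta_\lambda-\beta\|^2\le C\{\lambda\operatorname{cut}(\beta)+\Psi(\lambda)\}.$$

*(b) For every $\lambda>0$ and every estimator $\tilde\beta$, there are a function $\beta$ and a Cox process satisfying the assumptions for which*
$$E\|\tilde\beta-\beta\|^2\ge c\{\lambda\operatorname{cut}(\beta)+\Psi(\lambda)\}.$$

*(c) For every $s>0$, $R(s)\le C\Phi(s)$. If $\Phi(s)\ge6N^{2/(k+2)}$, then*
$$c\,\Phi(s)\le R(s)\le C\,\Phi(s).$$

The form of $\Psi$ has a simple reading. Condition (2) allows a region of $m$ cells to imitate a change of squared norm $m$ with probability of order $m^{-k/2}$. If real changes are equally rare, no estimator can separate the two, and the region contributes $m^{1-k/2}$ to the risk.

Condition (2) is weaker than (3), so one might expect cumulant conditions to allow faster rates. The next result shows that, in the range of Theorem 1(c), they gain at most a logarithm, even when the cumulants vanish. For even $k$, let $R^\circ(s)$ be the minimax risk over processes whose factorial moment measures of orders $1,\dots,k$ equal those of the Poisson process with intensity $\rho(\cdot;\beta)$. By Section 2.2, $R^\circ(s)\le R(s)$.

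**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $k\ge4$ be even. For all $m\ge1$ and $0<b\le s/2$,*
$$R^\circ(s)\ge c\min\{m^{1-k/2}J(m,b),\ sm/b\}.$$
*In particular, $R^\circ(s)\ge c\,\Phi(s)/\log N$ whenever $\Phi(s)\ge6N^{2/(k+2)}$.*

On homogeneous domains there is no logarithmic gap. Say that $G$ has *dimension* $\nu\in[1,2]$ if, for all nonempty proper $S\subset V$ and all $1\le m\le N$,

$$
\partial S\ge c_0\min(\#S,N-\#S)^{1-1/\nu},\qquad J(m,C_0m^{1-1/\nu})\ge c_0N/m. \tag{6}
$$

**Corollary 1.** *Under the conditions of Theorem 1, let $G$ have dimension $\nu$, and let $CN^{2(\nu-1)/\{\nu(k+2)\}}\le s\le N$. Then*
$$R(s)/N\asymp(s/N)^{k\nu/(k\nu+2)}.$$
*For even $k$, the same holds for $R^\circ(s)$. Here the constants also depend on $c_0$ and $C_0$.*

## 4. Examples

### 4.1. Scenario 1: A Planar Window

Let $D=[0,\sqrt N]^2$ be divided into unit squares, with $\sqrt N$ a power of two. The lattice has dimension two, by its edge-isoperimetric inequality (Bollobás and Leader, 1991). Take $s=\sqrt N$, the order of the boundary length obtained by dilating a fixed partition with smooth boundaries. For large $N$, Corollary 1 gives

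$$
\text{minimax MISE}\asymp N^{-k/(2k+2)} .
$$

With four cumulants this is $N^{-2/5}$. No finite number of cumulants recovers the exponent $1/2$ available under independent Gaussian noise.

The next theorem shows that a fused lasso on enlarged quadrats attains this rate. It also addresses mixing and data-driven tuning. For $\theta$ constant on cells, put $\operatorname{TV}(\theta)=\sum_{vw\in\mathcal E}\|\theta_v-\theta_w\|_1$. Let $\alpha(a;r)$ be the largest strong mixing coefficient between the restrictions of $\mathbf X$ to two Borel sets of area at most $a$ at distance at least $r$.

**Theorem 3.** *Consider this window under the conditions of Theorem 1.*

*(a) Let $L\le\sqrt N$ be a power of two. Let $\check\beta$ minimize $-\ell(\theta)+L\operatorname{TV}(\theta)$ over $\Theta$-valued functions constant on the dyadic $L\times L$ squares. Then*
$$E\|\check\beta-\beta\|^2\le C\{L\operatorname{cut}(\beta)+NL^{-k}+1\}.$$
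*The choice $L\asymp N^{1/(2k+2)}$ is minimax rate optimal for $s=\sqrt N$.*

*(b) Let $k=4$ and $\epsilon>2$. Restrict the class defining $R^\circ(\sqrt N)$ to processes with $\alpha(a;r)\le C_\epsilon\,ar^{-\epsilon}$ for all $a,r>0$, where $C_\epsilon$ is a sufficiently large constant. For large $N$, the minimax MISE is still at least $c_\epsilon N^{-(2+\epsilon)/(6+2\epsilon)}$.*

*(c) For each $M\ge1$ there is $c_M>0$ such that the following holds for large $N$. If an estimator has worst-case risk at most $MN^{(k+2)/(2k+2)}$ over $\operatorname{cut}(\beta)\le\sqrt N$, then its risk is at least $c_MN^{(k+2)/(2k+2)}$ for some process satisfying Assumption 3 with $\beta\equiv0$.*

The exponent in (b) tends to $2/5$ as $\epsilon\downarrow2$. Yin and Sang assume four cumulants and this form of mixing for some $\epsilon>2$. Hence $2/5$ is the best exponent that their dependence conditions guarantee uniformly over $\operatorname{cut}(\beta)\le\sqrt N$.

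Part (a) with $L=\sqrt N$ gives $R(0)\le C$. Part (c) therefore shows that, under (2), no tuning rule is rate optimal for both $s=0$ and $s=\sqrt N$. This includes BIC and cross-validation.

### 4.2. Scenario 2: Linear Networks

Every tree of bounded degree has dimension one. It can be cut into connected pieces with between $m$ and $Cm$ vertices. These pieces again form a tree, so at least half have at most three boundary edges. On such networks the minimax MISE has order $(s/N)^{k/(k+2)}$ for $C\le s\le N$, with constants depending on the degree bound.

A street grid combines both behaviors. Replace each edge of a square lattice by a path of $h$ edges. Applying lattice isoperimetry to the junctions in $S$ gives $\min(\#S,N-\#S)\le Ch(\partial S)^2$. A set counted by $J(m,m/\lambda)$ with at most $N/2$ vertices therefore needs $m\ge c\max(\lambda,\lambda^2/h)$. Stretches of single streets attain this order when $\lambda\le h/10$, and square groups of blocks attain it otherwise, as long as they fit in the domain. Thus

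$$
\Psi(\lambda)\asymp1+N\max(\lambda,\lambda^2/h)^{-k/2},\qquad\lambda\ge1 .
$$

For $1\le s\le N$ in the range of Theorem 1(c), and uniformly in $h$, it follows that

$$
\text{minimax MISE}\asymp\min\big\{(s/N)^{k/(k+2)},\ (s\sqrt h/N)^{k/(k+1)}\big\}.
$$

Theorem 1 itself needs no homogeneity. It applies equally to a network with a dense urban core and long rural roads.

## 5. Conclusion

Under finitely many moment conditions, the accuracy of clustered coefficient estimation is governed by how many regions with small boundary the domain contains at each scale. One functional describes this on every planar graph of comparable cells, and an average of chain fits attains it.

Several questions remain. We have not determined $R(s)$ below the threshold of Theorem 1(c), although parts (a) and (b) have no such restriction. The exact exponent for a fixed mixing rate is open, as is the effect of bounding the number of clusters. The averaged estimator is designed for squared error, and we make no claim about recovery of the partition. Its constants are not optimized, and we have not tested it numerically.

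# Appendix

## A1. Proof of Theorem 1(a)

We first state four lemmas. The first two control the fit of one chain, and the last two establish (5).

**Lemma 1.** *Order the cells as $1,\dots,N$. For an integer interval $I=(t,t']$, let $\xi_I=(\xi(z_a\mathbf 1_{D_I}))_{a\le p}$ and $Y_I=\|\xi_I\|_2/\sqrt{\#I}$. For every deterministic $P\subset\{0,\dots,N\}$,*
$$E\max_{\mathcal I}\sum_{I\in\mathcal I}Y_I^k\le C\,\#P,$$
*where $\mathcal I$ ranges over families of disjoint intervals with endpoints in $P$.*

*Proof.* Put $S(t)=\xi_{(0,\min(t,N)]}$. By (2), an increment of $S$ over $l$ cells has $L^k$ norm at most $C\sqrt l$. For integers $i,a\ge0$, let $M_{ia}$ be the oscillation of $S$ on the window $[a2^i,(a+2)2^i]$. Dyadic chaining, as in Móricz (1976), gives

$$
\|M_{ia}\|_{L^k}\le C\sum_{l=0}^{i+1}2^{(i+1-l)/k}2^{l/2}\le C2^{i/2},
$$

because $k>2$.

Assign an interval $(t,t']$ with $2^{i-1}<t'-t\le2^i$ to the window $(i,\lfloor t/2^i\rfloor)$. A disjoint family assigns at most two intervals to each window, and each satisfies $Y_I\le2^{(1-i)/2}M_{ia}$. It suffices to count the windows that can receive an interval with endpoints in $P$.

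Such a window of level $i$ contains gaps between consecutive points of $P$, each of length at most $2^i$, whose total length exceeds $2^{i-1}$. A gap lies in at most two windows of a given level. Writing $g$ for a gap length, the number of these windows is at most

$$
\sum_{\text{gaps}}\ \sum_{i:\,2^i\ge g}4g2^{-i}\le8\,\#P.\qquad\square
$$

**Lemma 2.** *Let $\hat\theta$ be the fit of a deterministic chain. For every deterministic $\bar\theta$ that is feasible in (4),*
$$E\|\hat\theta-\beta\|^2\le C\Big\{\|\bar\theta-\beta\|^2+\operatorname{pen}(\bar\theta)+1+\sum_i\tau_i^{1-k/2}\Big\}.$$

*Proof.* With $g=z^T(\theta-\beta)$, we have $\ell(\theta)-\ell(\beta)=\xi(g)-\int\rho(e^g-1-g)$. By boundedness, the integral is comparable to $\int g^2$. The difference $\Delta=\hat\theta-\bar\theta$ is constant on cells, so $\int(z^T\Delta)^2\ge K^{-2}\|\Delta\|^2$. Optimality of $\hat\theta$ now gives

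$$
c\|\Delta\|^2+\operatorname{pen}(\hat\theta)\le C\|\bar\theta-\beta\|^2+\operatorname{pen}(\bar\theta)+\xi(z^T\Delta). \tag{7}
$$

Order the cells group by group. Split them into runs $I$ at every link where $\hat\theta$ or $\bar\theta$ changes. Since $\Delta$ is constant on runs,

$$
\xi(z^T\Delta)\le(c/2)\|\Delta\|^2+C_1\sum_IY_I^2 .
$$

Let $\tau(I)$ be the largest penalty on a link at an end of $I$, with $\tau(I)=0$ if $I$ is the whole chain. Then $\sum_I\tau(I)\le2\operatorname{pen}(\hat\theta)+2\operatorname{pen}(\bar\theta)$, and hence

$$
(c/2)\|\Delta\|^2\le C\|\bar\theta-\beta\|^2+2\operatorname{pen}(\bar\theta)+\sum_I\{C_1Y_I^2-\tau(I)/2\}_+ .
$$

The whole chain contributes at most $C_1Y_{(0,N]}^2$, which has bounded expectation. Any other run contributes at most $C\tau(I)^{1-k/2}Y_I^k$.

For $j\in\mathbb Z$ put $n_j=\#\{i:\tau_i\le2^j\}$. Runs with $2^{j-1}<\tau(I)\le2^j$ occur only if $n_j\ge1$. Their endpoints lie in a deterministic set of $n_j+2\le3n_j$ points. By Lemma 1, the expected total contribution of these runs is at most

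$$
C\sum_jn_j2^{j(1-k/2)}\le C\sum_i\tau_i^{1-k/2}.\qquad\square
$$

**Lemma 3** (Klein et al., 1993; see also Fakcharoenphol and Talwar, 2003). *For every planar graph with positive edge lengths $x_e$ and every $r>0$, there is a random partition of the vertices into sets of $d$-diameter at most $r$ that separates the ends of each edge $e$ with probability at most $Cx_e/r$. The constant is absolute.*

**Lemma 4.** *Inequality (5) holds on every connected planar graph.*

*Proof.* Constants in this proof depend only on $k$. Put $\Lambda=\sum_ex_e$ and $w_j=m_j^{1-k/2}=m_jr_j=r_j^\gamma$. By the definition of the loads,

$$
y_0+\sum_ex_ey_e=1+2\sum_id(c_i,c_{i+1})^\gamma+\sum_vd(v,Z). \tag{8}
$$

*Step 1: the tour.* A walk around a spanning tree of $G$ orders $Z_0$ so that consecutive distances sum to at most $2\Lambda$. These distances exceed one, so their $\gamma$th powers also sum to at most $2\Lambda$. For $j\ge1$, maximality of $Z_{j-1}$ puts each point of $Z_j$ within $8r_{j-1}$ of $Z_{j-1}$. These connections join all of $Z$. Since $d^\gamma$ is a metric, a depth-first order costs at most twice the minimum spanning tree. Therefore

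$$
\sum_id(c_i,c_{i+1})^\gamma\le4\Lambda+C\sum_jw_j\,\#Z_j. \tag{9}
$$

*Step 2: the centers.* We show that

$$
\sum_jw_j\,\#Z_j\le\Psi(\lambda)+3\lambda\Lambda. \tag{10}
$$

Give each pair $(j,v)$ with $v\in Z_j$ the weight $w_j$. Call it *thin* if $\partial B(v,t)\le m_j/\lambda$ for some $t\in[r_j,2r_j]$, and *thick* otherwise. For fixed $j$, these balls are disjoint and contain at least $m_j$ vertices each. Thin pairs thus have total weight at most $\Psi(\lambda)$. Let $W$ be the total weight of thick pairs.

Regard each edge as a continuous interval of length $x_e$, and extend $d$ to its points. For thick pairs, say that $(j',v')$ *obstructs* $(j,v)$ if $j'>j$ and $d(v,v')\le4r_j$. By separation, a pair obstructs at most one pair at each level $j<j'$.

For a thick pair $(j,v)$, let $\mathcal R$ be the set of $t\in[r_j,2r_j]$ such that

$$
|t-d(v,v')|>2r_{j'}\quad\text{for every obstructing }(j',v').
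$$

The *shell* of $(j,v)$ is the set of points whose distance from $v$ lies in $\mathcal R$.

The shells are pairwise disjoint. At equal levels this follows from separation. For a thick pair $(j',v')$ with $j'>j$, the shell of $(j,v)$ misses the whole ball of radius $2r_{j'}$ about $v'$. This follows from the definition of $\mathcal R$ if $(j',v')$ obstructs, and from $d(v,v')>4r_j$ if it does not.

For each $t\in\mathcal R$, thickness gives more than $m_j/\lambda$ edges containing a point at distance $t$ from $v$. Since $d(v,\cdot)$ is 1-Lipschitz on each edge, the shell has length at least $|\mathcal R|m_j/\lambda$. Pairs with $|\mathcal R|\ge r_j/2$ therefore have total weight at most $2\lambda\Lambda$.

For any other thick pair, $r_j/2\le\sum4r_{j'}$, where the sum is over its obstructing pairs. Hence $w_j\le8\sum32^{j-j'}w_{j'}$. Summing over all such pairs gives at most $8W/31$. Thus $W\le2\lambda\Lambda+8W/31$, which proves (10).

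*Step 3: distances to centers.* Let $j(v)$ be the largest $j$ with $v\in H_j$. Then $d(v,Z)\le8r_{j(v)}$. Let $\mathcal E_j$ be the set of edges with an endpoint $u$ satisfying $|j(u)-j|\le1$. Each edge belongs to at most six of these sets.

By Lemma 3, for each $j$ there is a partition of $V$ into sets of diameter at most $r_{j+1}/2$ that separates at most $Cr_j^{-1}\sum_{e\in\mathcal E_j}x_e$ edges of $\mathcal E_j$. Let $\mathcal P_j$ be the family of its parts that contain a vertex $v$ with $j(v)=j$.

Such a part $S$ lies in $B(v,r_{j+1})$, so $\#S<m_{j+1}$. For $u\in S$ we have $B(u,r_{j+2})\subset B(v,r_{j+1})$, so $j(u)\le j+1$. If $j\ge1$, we also have $B(u,r_{j-1})\supset B(v,r_j)$, so $j(u)\ge j-1$. All boundary edges of $S$ thus belong to $\mathcal E_j$, and

$$
\sum_jr_j\sum_{S\in\mathcal P_j}\partial S\le C\Lambda .
$$

Now $\sum_vr_{j(v)}\le\sum_jr_j\sum_{S\in\mathcal P_j}\#S$. Parts with $\#S\le2\lambda\,\partial S$ contribute at most $C\lambda\Lambda$. For any other part, choose the power of two $m$ with $m\le\#S<2m$. Then $\partial S<m/\lambda$ and $m<m_{j+1}$. For fixed $j$ and $m$ there are at most $J(m,m/\lambda)$ such parts. Their total contribution is at most

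$$
\sum_m2mJ(m,m/\lambda)\sum_{j:\,m_{j+1}>m}r_j\le C\Psi(\lambda).
$$

Combining this with (8)–(10), $\Psi\ge1$ and $\lambda\ge1/11$ proves (5). $\square$

**Proof of Theorem 1(a).** A planar graph has average degree below six, so at least half of its vertices have degree at most 11. For $\lambda<1/11$ this gives $\Psi(\lambda)\ge N/2$, and the claim follows from $\|\beta\|^2\le CN$.

Let $\lambda\ge1/11$, and consider one chain from Section 3.2. On $D_{U_i}$, let $\bar\theta$ equal the value of $\beta$ at a fixed point of $D_{c_i}$. Then $\bar\theta=\beta$ on $D_v$, unless the path from $v$ to its center contains a cut edge or $\beta$ is nonconstant on $D_v$. The latter happens for at most $2\operatorname{cut}(\beta)$ cells. Likewise, $\bar\theta$ changes at a link only if the path of that link contains a cut edge. Lemma 2 gives

$$
E\|\hat\theta-\beta\|^2\le C\Big\{y_0+\sum_{e\text{ cut}}(1+y_e)\Big\}. \tag{11}
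$$

Suppose that $A\ge\Psi(\lambda)$. In each round $\lambda\sum_ex_e\le2A$, so (5) yields

$$
f_0+\sum_e(\pi_e+1/\#\mathcal E)f_e\le3\Gamma .
$$

Hence $\sum_i\pi_if_i\le3\Gamma$ and $f_i\le3\Gamma\#\mathcal E$ for every index $i$. The final total weight is at most $(\#\mathcal E+1)e^{T/\#\mathcal E}\le e^{2T/\#\mathcal E}$.

Since $1+t\ge2^t$ on $[0,1]$, the final weight of index $i$ is at least $2^{T\bar f_i/(3\Gamma\#\mathcal E)}$, where a bar denotes the average over rounds. Therefore $\bar f_i\le6\Gamma/\log2<9\Gamma$.

The search thus stops with $A\le2\Psi(\lambda)$. Its chains satisfy $\bar y_0\le18\Gamma\Psi(\lambda)$ and $\bar y_e\le9\Gamma\lambda$. Averaging (11) and using convexity of the loss completes the proof. $\square$

## A2. Proof of Theorem 1(b) and (c)

Consider finitely many sets $S_\alpha\subset V$, with numbers $1\le m_\alpha\le\#S_\alpha$ and $q_\alpha>0$. Assume that $\sum_{\alpha:\,v\in S_\alpha}q_\alpha\le1/8$ for every $v$. Let $\mathbf 1_\alpha$ be the indicator of $D_{S_\alpha}$, and put

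$$
a_\alpha=(m_\alpha/|D_{S_\alpha}|)^{1/2}\le1,\qquad
F_t(u)=1+\prod_\alpha\{1-t_\alpha a_\alpha\mathbf 1_\alpha(u)\}.
$$

Let $\eta_\alpha,\eta'_\alpha$ be independent Bernoulli$(q_\alpha)$ variables, and put $\omega_\alpha=\max(\eta_\alpha,\eta_\alpha')$. Here $\eta$ marks real changes and $\eta'$ marks imitations. Define $\beta_\eta=(\log F_\eta,0,\dots,0)$. Since $1\le F_\eta\le2$, it takes values in $\Theta$. Also $\operatorname{cut}(\beta_\eta)\le\sum_\alpha\eta_\alpha\,\partial S_\alpha$.

**Lemma 5.** *Suppose that the law of $\mathbf X$ given $(\eta,\eta')$ depends only on $\omega$. Then every estimator satisfies*
$$E\|\tilde\beta-\beta_\eta\|^2\ge\frac1{36}\sum_\alpha q_\alpha m_\alpha .$$
*If $\max_\alpha\partial S_\alpha\le s/2$ and $\sum_\alpha q_\alpha\,\partial S_\alpha\le s/16$, the same bound holds with the loss multiplied by $\mathbf 1\{\operatorname{cut}(\beta_\eta)\le s\}$.*

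*Proof.* Call $\alpha$ active if $\omega_\alpha=1$. This has probability between $q_\alpha$ and $2q_\alpha$. Given $(\omega,\mathbf X)$, the $\eta_\alpha$ are independent. They vanish at inactive indices and are Bernoulli$\{1/(2-q_\alpha)\}$ at active ones.

Suppose that $\alpha$ is the only active index whose region contains $u$. Then $F_\eta(u)=2-\eta_\alpha a_\alpha$. The conditional variance of $\log F_\eta(u)$ is therefore at least $(2/9)(a_\alpha/2)^2=a_\alpha^2/18$.

Given that $\alpha$ is active, another region containing $u$ is active with probability at most $1/4$. Under the additional conditions, Markov's inequality shows that

$$
\Omega=\Big\{\sum_{\alpha'}\omega_{\alpha'}\,\partial S_{\alpha'}\le s\Big\}
$$

fails with conditional probability at most $1/4$. The event $\Omega$ is determined by $\omega$ and implies $\operatorname{cut}(\beta_\eta)\le s$. In either case, integrating the conditional variance over $u$ gives at least $\sum_\alpha(q_\alpha/2)(a_\alpha^2/18)|D_{S_\alpha}|$. $\square$

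A *$\lambda$-family* is a collection of pairs $(m_\alpha,S_\alpha)$ in which $m_\alpha$ is a power of two, $\#S_\alpha\ge m_\alpha$, $\partial S_\alpha\le m_\alpha/\lambda$, and sets of the same scale $m_\alpha$ are disjoint. Its *weight* is $\sum_\alpha m_\alpha^{1-k/2}$. The largest possible weight is $\Psi(\lambda)$. The functions $\varphi_\alpha=\mathbf 1_\alpha/|D_{S_\alpha}|^{1/2}$ are orthonormal in $L^2(D)$ within each scale.

**Lemma 6.** *Every $\lambda$-family of weight $W$ has a subfamily of weight at least $cW$ for which*
$$\sum_\alpha|\langle\varphi_\alpha,g\rangle|^k\le C\|g\|^k\qquad\text{for all }g\in L^2(D).$$
*The constants depend only on $k$.*

*Proof.* Put $\delta=(k-2)/4$, and process the scales in increasing order. Discard an index $\alpha$ of scale $m$ if $\langle\varphi_\alpha,\varphi_{\alpha'}\rangle^2>(m'/m)^\delta$ for some retained $\alpha'$ of scale $m'<m$.

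By Bessel's inequality, a retained $\alpha'$ causes at most $(m/m')^\delta$ discards at scale $m$. Each has $(m'/m)^{2\delta}$ times the weight of $\alpha'$. The discarded weight is therefore at most $\sum_{i\ge1}2^{-i\delta}$ times the retained weight.

Consider the Gram matrix between the retained functions of scales $m'\le m$. Its $\ell_2\to\ell_2$ norm is at most one, and its $\ell_1\to\ell_\infty$ norm is at most $(m'/m)^{\delta/2}$. Let $k'=k/(k-1)$. By Riesz–Thorin interpolation, its $\ell_{k'}\to\ell_k$ norm is at most $(m'/m)^{\gamma\delta/2}$.

Write $t^{(m)}$ for the part of a coefficient vector $t$ at scale $m$. Summing these geometrically decaying bounds gives

$$
\Big\|\sum_\alpha t_\alpha\varphi_\alpha\Big\|^2\le C\sum_m\|t^{(m)}\|_{k'}^2\le C\|t\|_{k'}^2,
$$

where the last step uses $k'\le2$. The claim follows by duality. $\square$

**Construction of the Cox processes.** Take a subfamily from Lemma 6, of weight $W'$. Put $q_\alpha=m_\alpha^{-k/2}/16$. A vertex lies in at most one set of each scale, so the $q_\alpha$ of the sets containing it sum to at most $1/8$.

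Let $\tilde\omega_\alpha=(\omega_\alpha-q_\alpha)/(1-q_\alpha)$. Given $(\eta,\eta')$, let $\mathbf X$ be Poisson with intensity $F_{\tilde\omega}$. Each factor in this intensity lies in $[0,(1-q_\alpha)^{-1}]$ and equals one outside its region. All partial products therefore lie in $[0,2]$, and $1\le F_{\tilde\omega}\le3$.

Condition on $\eta$. The $\tilde\omega_\alpha$ are independent with means $\eta_\alpha$, so $\mathbf X$ is a Cox process with intensity $F_\eta=\rho(\cdot;\beta_\eta)$. To verify (2), split $\xi(g)$ into its conditionally Poisson fluctuation and $\int g(F_{\tilde\omega}-F_\eta)$. The first part satisfies (2) by Section 2.2.

For the second part, replace $\eta_\alpha$ by $\tilde\omega_\alpha$ one index at a time. This writes it as a sum of martingale differences $M_\alpha$ with

$$
|M_\alpha|\le2|\tilde\omega_\alpha-\eta_\alpha|\,m_\alpha^{1/2}\langle\varphi_\alpha,|g|\rangle,
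\qquad E|\tilde\omega_\alpha-\eta_\alpha|^r\le2q_\alpha\quad(r\ge1).
$$

The martingale Rosenthal inequality (Burkholder, 1973) bounds $E|\sum M_\alpha|^k$ by a constant times $E\{\sum E(M_\alpha^2\mid\text{past})\}^{k/2}+\sum E|M_\alpha|^k$. Here this is at most

$$
C\Big(\sum_\alpha m_\alpha^{1-k/2}\langle\varphi_\alpha,|g|\rangle^2\Big)^{k/2}+C\sum_\alpha\langle\varphi_\alpha,|g|\rangle^k\le C\|g\|^k .
$$

The first term uses Bessel's inequality at each scale and $k>2$. The second uses Lemma 6. Since $\|g\|^2\le K\|g\|_*^2$, condition (2) holds for every $\eta$ with a constant $\kappa_0(k,K)$.

**Proof of Theorem 1(b).** Start from a family of weight $\Psi(\lambda)$. We have $\lambda E\operatorname{cut}(\beta_\eta)\le\sum_\alpha q_\alpha m_\alpha=W'/16$. Lemma 5 gives

$$
E\Big\{\|\tilde\beta-\beta_\eta\|^2-\frac{\lambda}{72}\operatorname{cut}(\beta_\eta)\Big\}\ge\frac{W'}{1152}\ge c\Psi(\lambda).
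$$

This inequality must hold conditionally on some value of $\eta$. $\square$

**Proof of Theorem 1(c).** The upper bound follows from (a). For the lower bound, write $\Phi=\Phi(s)$ and take $\lambda=\Phi/(2s)$. By (1), $\Psi(\lambda)\ge\Phi/2$. Scales $m>\Phi/4$ contribute at most

$$
\sum_{m>\Phi/4}Nm^{-k/2}\le2N(\Phi/4)^{-k/2}\le\Phi/4,
$$

because $\Phi\ge6N^{2/(k+2)}$. Each pair has weight at most $1\le\Phi/4$. We can therefore choose a $\lambda$-family with all scales at most $\Phi/4$ and with weight in $[\Phi/4,\Phi/2]$.

Apply the construction to this family. Then $\partial S_\alpha\le m_\alpha/\lambda\le s/2$, and $\sum_\alpha q_\alpha\,\partial S_\alpha\le W'/(16\lambda)\le s/16$. The second part of Lemma 5 gives $R(s)\ge W'/576\ge c\Phi$. $\square$

## A3. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Take $n=J(m,b)$ disjoint sets of size at least $m$ and boundary at most $b$. We may assume $n\ge1$. Use the notation of Section A2, with $m_\alpha=m$ and a common $q_\alpha=q$.

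Fix one set, and write $\mu=|D_{S_\alpha}|\ge1$ and $a=(m/\mu)^{1/2}$. Let $\Pi_0$ and $\Pi_1$ be the Poisson laws on its region with intensities $2$ and $2-a$. Standardize the count as

$$
Y=\{\#(\mathbf X\cap D_{S_\alpha})-2\mu\}/\sqrt{2\mu}.
$$

Under $\Pi_1$, $Y$ has mean $-\sqrt{m/2}$ and bounded central moments. Hence $|E_{\Pi_1}Y^i|\le Cm^{k/2}$ for $0\le i\le k$.

The matrix $(E_{\Pi_0}Y^{i+j}e^{-Y^2})_{0\le i,j\le k}$ is positive definite and continuous in $\mu$. As $\mu\to\infty$, it converges to its positive definite Gaussian counterpart. Its inverse is thus bounded uniformly over $\mu\ge1$. Consequently there is a polynomial $P$ of degree at most $k$, with coefficients $O(m^{k/2})$, such that $\psi(y)=P(y)e^{-y^2}$ satisfies

$$
E_{\Pi_0}Y^i\psi(Y)=E_{\Pi_1}Y^i\quad(0\le i\le k),\qquad
|\psi|+|\psi'|+|\psi''|\le Cm^{k/2}. \tag{12}
$$

Choose $c_k\le1/64$ so small that $q\le c_km^{-k/2}$ implies $|q\psi|\le1/2$. For such $q$, define

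$$
Q'=\frac{1-q\psi(Y)}{1-q}\,\Pi_0,\qquad Q=(1-q)Q'+q\Pi_1 .
$$

By (12), both are probability laws, and the first $k$ moments of the count agree under $Q$ and $\Pi_0$. Under both laws the points are independent and uniform given the count. Their factorial moment measures therefore agree up to order $k$.

Given $(\eta,\eta')$, generate the regions independently, from $\Pi_1$ if $\omega_\alpha=1$ and from $Q'$ otherwise. Use an independent Poisson process of intensity two on the rest of $D$. Given only $\eta$, the regions remain independent, with law $\Pi_1$ if $\eta_\alpha=1$ and law $Q$ otherwise. So $\mathbf X$ has the first $k$ factorial moment measures of the Poisson process with intensity $F_\eta$.

Lemma 5 now gives

$$
R^\circ(s)\ge nqm/36\qquad\text{if }q\le\min\{c_km^{-k/2},\ s/(16nb)\}. \tag{13}
$$

This proves the first claim.

For the second, use the $\lambda$-family chosen in the proof of Theorem 1(c). It has at most $1+\log_2N$ scales, so one scale $m$ carries weight at least $c\Phi(s)/\log N$. Apply the first claim with $b=m/\lambda\le s/2$, for which $sm/b=\Phi(s)/2$. $\square$

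**Proof of Corollary 1.** At each scale of a packing, at most one set has more than $N/2$ vertices. These sets contribute $O(1)$ to $\Psi$. By (6), any other set counted by $J(m,m/\lambda)$ requires $m\ge(c_0\lambda)^\nu$. Hence $\Psi(\lambda)\le C(1+N\lambda^{-k\nu/2})$.

For $\lambda\ge1$, the second condition in (6), at the least power of two $m\ge\max\{1,(C_0\lambda)^\nu\}$, gives the reverse bound. If this $m$ exceeds $N$, the reverse bound follows from $\Psi\ge1$. For $\lambda<1$ we have $\Psi(\lambda)\ge\Psi(1)\ge cN$. Minimizing over $\lambda$ gives

$$
\Phi(s)\asymp N(s/N)^{k\nu/(k\nu+2)},\qquad1\le s\le N.
$$

The assumed lower bound on $s$ implies the threshold in Theorem 1(c).

For $R^\circ$, apply Theorem 2 with $m=(N/s)^{2\nu/(k\nu+2)}$ and $b=C_0m^{1-1/\nu}$. The same lower bound on $s$ gives $b\le s/2$. Both terms of the minimum have order $\Phi(s)$. $\square$

## A4. Proof of Theorem 3

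**Part (a).** We use Haar coefficients to control total variation, as in Cohen et al. (1999). On an $r\times r$ lattice square $S$, joining pairs of vertices by paths with one turn gives

$$
\sum_{v\in S}\|f_v-\bar f_S\|_1\le Cr\operatorname{TV}_S(f), \tag{14}
$$

where $\bar f_S$ is the mean and $\operatorname{TV}_S$ uses the edges within $S$.

Let $f_v$ be the value of $\beta$ at a fixed point of $D_v$. Both $\|f-\beta\|^2$ and $\operatorname{TV}(f)$ are at most $C\operatorname{cut}(\beta)$. Let $\bar\theta$ be the average of $f$ on each $L\times L$ square. Boundedness and (14) give $\|\bar\theta-\beta\|^2\le CL\operatorname{cut}(\beta)$. The means of two adjacent squares differ by at most $L^{-1}$ times the variation of $f$ on their union. Hence $\operatorname{TV}(\bar\theta)\le C\operatorname{cut}(\beta)$.

Expand each coordinate of $\Delta=\check\beta-\bar\theta$ in the orthonormal Haar basis. Apart from the constants, only functions supported on squares of side $L2^j$, $j\ge1$, occur. There are $3pN/(L^24^j)$ coefficients at level $j$. By (14), their absolute values sum to at most $C\operatorname{TV}(\Delta)$.

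The corresponding noise coefficients are $\xi(z_a\phi)$, with $\phi$ a Haar function. They have bounded $k$th moments by (2). Split each at the threshold $t_j=cL/j^2$, with $c$ small. Since $E(|\xi(z_a\phi)|-t)_+^2\le Ct^{2-k}$, we obtain a random variable $\Xi$ with

$$
\xi(z^T\Delta)\le L\operatorname{TV}(\Delta)+\Xi\|\Delta\|,\qquad
E\Xi^2\le C+C\sum_{j\ge1}\frac{N\,t_j^{2-k}}{L^24^j}\le C(1+NL^{-k}).
$$

Inequality (7) also holds with the penalty $L\operatorname{TV}$. Substituting and using $\operatorname{TV}(\Delta)\le\operatorname{TV}(\check\beta)+\operatorname{TV}(\bar\theta)$ proves (a).

**Part (b).** Use the construction of Section A3 on $n=\lfloor\sqrt N/L\rfloor^2$ disjoint squares, with

$$
L=\lceil N^{1/(6+2\epsilon)}\rceil,\qquad m=L^2,\qquad b=4L,\qquad q=c_4L^{-2-\epsilon}.
$$

For large $N$, we have $b\le s/2$ and the condition in (13) holds with $s=\sqrt N$. The resulting risk is at least $cNL^{-2-\epsilon}$, as required. It remains to verify mixing for each fixed $\eta$.

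Let $B_1,B_2$ have area at most $a$ and distance at least $r>0$. Their mixing coefficient is at most the total variation distance between the joint law of the two restrictions and the product of its marginals. By independence, this distance is at most the sum of the corresponding distances for the individual squares. Only squares with law $Q$ that meet both sets contribute. There are none if $r>\sqrt2L$.

Fix such a square, and let $a_i$ be the area of its intersection with $B_i$. Write

$$
Q=Q^\circ+q(\Pi_1-\Pi_0),\qquad Q^\circ=\{1+h(Y)\}\Pi_0,\qquad h=q-q\psi .
$$

Then $Q^\circ$ is a probability law and $E_{\Pi_0}h(Y)=0$. By (12), $|h'|+|h''|\le CL^{2-\epsilon}$. The restrictions of $\Pi_0$ and $\Pi_1$ to $B_1\cup B_2$ differ in total variation by at most $a_1+a_2$. Replacing $Q$ by $Q^\circ$ thus changes the distance of interest by at most $3q(a_1+a_2)$.

Under $\Pi_0$, split $Y=Y_0+Y_1+Y_2$ into independent centered contributions from the rest of the square, from $B_1$ and from $B_2$. Then $EY_i^2=a_i/L^2$ for $i=1,2$. Put $h_{12}=E\{h(Y)\mid Y_1,Y_2\}$ and $h_i=E\{h(Y)\mid Y_i\}$. Relative to $\Pi_0$, the joint density under $Q^\circ$ minus the product of its marginal densities is

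$$
h_{12}-h_1-h_2-h_1h_2 .
$$

Let $Y_1',Y_2'$ be independent copies. Then $h_{12}-h_1-h_2$ is the conditional mean, given $(Y_1,Y_2)$, of

$$
h(Y_0+Y_1+Y_2)-h(Y_0+Y_1+Y_2')-h(Y_0+Y_1'+Y_2)+h(Y_0+Y_1'+Y_2').
$$

Its $L^1$ norm is at most $2\|h''\|_\infty\sqrt{a_1a_2}/L^2$. Similarly, $E|h_1h_2|\le2\|h'\|_\infty^2\sqrt{a_1a_2}/L^2$.

The square therefore contributes at most $CL^{-\epsilon}(a_1+a_2)$. Summing over squares gives $CaL^{-\epsilon}$, which is at most $C_\epsilon ar^{-\epsilon}$ for $r\le\sqrt2L$.

**Part (c).** Put $s=\sqrt N$ and $L=\lceil1152MN^{1/(2k+2)}\rceil$. Take $n=\lfloor\sqrt N/L\rfloor^2$ disjoint $L\times L$ squares. Let $\pi=s/(16nL)$ and $\delta=L^{-k}/\pi$. For large $N$, both lie in $(0,1]$, and $4L\le s/2$.

Select each square independently with probability $\pi$. Define a random intensity $F$ that equals $1/2$ or $3/2$ on each selected square, independently and with equal probabilities, and equals one elsewhere. Put $\beta_F=(\log F,0,\dots,0)$, and let $\mathbf X$ be Poisson given $F$.

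Let $\Omega$ be the event that at most $s/(4L)$ squares are selected. On $\Omega$ we have $\operatorname{cut}(\beta_F)\le s$. Given that a particular square is selected, $\Omega$ has probability at least $1/2$, by Markov's inequality. Since $|\log F|\ge1/3$ on selected squares,

$$
E\mathbf 1_\Omega\|\beta_F\|^2\ge n\pi L^2/18=sL/288 .
$$

An estimator $\tilde\beta$ with the assumed risk bound therefore satisfies

$$
E\|\tilde\beta\|^2\ge E\mathbf 1_\Omega\big\{\tfrac12\|\beta_F\|^2-\|\tilde\beta-\beta_F\|^2\big\}
\ge\frac{sL}{576}-MN^{(k+2)/(2k+2)}\ge\frac{sL}{1152}.
$$

Now consider the Cox process driven by $F$ with probability $\delta$, and by the constant one otherwise. Its intensity is one, so $\beta\equiv0$. Rosenthal's inequality gives

$$
\delta\,E\Big|\int g(F-1)\Big|^k\le C\delta L^k(\pi^{k/2}+\pi)\|g\|^k\le C\|g\|^k,
$$

with $C$ depending only on $k$. Hence this process satisfies (2). Under it, the risk of $\tilde\beta$ is at least $\delta sL/1152\ge cNL^{-k}\ge c_MN^{(k+2)/(2k+2)}$. $\square$
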